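# The Role of Smoothness across Quantile Levels in Minimax Estimation of Conditional Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional quantile treatment effect is a sheet indexed by the quantile level and by $l$ given covariates, which may be a strict subset of the confounders. We determine its minimax exponent when the sheet is smoother than the outcome distributions. The sheet is $\gamma$-smooth in the given covariates and $t$-smooth in the level, with $t\ge1$. The two outcome distributions are $\beta$-smooth in the given covariates in a Wasserstein sense, with $\beta\le\gamma$, and need not have densities. We assume bounded outcomes, strong ignorability, and a density condition on the covariates that permits gaps in their support. For the absolute error at a covariate point, integrated over the level, the minimax risk is $n^{-1/\nu+o(1)}$ with
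$$\nu=\max\{2+l/\gamma,\ \ 2/t+l/\beta,\ \ d/\alpha\}.$$
The last entry appears when the propensity score is an unknown $\alpha$-smooth function of $d$ covariates, not all of them among the given ones. It is absent when the score is known, parametric, or a function of the given covariates alone. The middle entry remains even in a randomized trial. In this model, smoothness of the effect in the covariates improves the exponent only when $t>1$.

## 1 Introduction

A treatment may act differently on different parts of the outcome distribution, and differently in different subpopulations. The quantile treatment effect (Doksum, 1974; Firpo, 2007) describes the first kind of heterogeneity. The conditional average treatment effect (CATE; Abrevaya, Hsu and Lieli, 2015) describes the second.

Zhou, Guo and Zhu (2020) combined the two. For a subvector $X_1$ of the confounders $X$, they studied the conditional quantile treatment effect (CQTE) $\Delta_\tau(x_1)$, viewed as a *quantile sheet* in $(\tau,x_1)$. They ranked the asymptotic variances of weighting estimators under several structures of the propensity score. They left open in what sense an estimator of this function can be optimal.

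The first part of that question is the rate. Their estimators fit the two arms separately, so the rate is set by the smoothness of the outcome distributions. An effect is often much simpler than the outcomes themselves. For CATE this simplicity can be fully exploited: with a known propensity score, the rate depends only on the smoothness of the effect (Kennedy, 2023). For CQTE, Givens et al. (2024) identified the dependence on the individual quantile functions as a main obstacle, and proposed a different estimand for that reason.

We show how far the simplicity of the sheet can be exploited. Let $X_1$ have dimension $l$, let $\beta\le\gamma$ and $t\ge1$ be as in the abstract, and put
$$\nu_1=2+\frac l\gamma,\qquad \nu_2=\frac2t+\frac l\beta .$$
Under Assumptions 1–4 below, with the error integrated over $\tau$, the findings are as follows.

1. With a known propensity score, the minimax risk is $n^{-1/\max(\nu_1,\nu_2)}$ up to logarithms. The oracle rate $n^{-\gamma/(2\gamma+l)}$ is attainable if and only if $\nu_2\le\nu_1$.

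2. For $t=1$ the exponent is $\beta/(2\beta+l)$, the same as for a single arm, however large $\gamma$ is. For $t>1$ and $\gamma>\beta$ it is strictly better. For example, if $l=1$, $\beta=1$ and $t=2$, the oracle rate is attained for every $\gamma\ge1$, although each arm can be estimated only at the rate $n^{-1/3}$.

3. The same rates hold for a parametric score, and for an arbitrary unknown score that depends only on $X_1$. An unknown $\alpha$-smooth score with $d$ arguments, one of which lies outside $X_1$, adds the entry $d/\alpha$ to the maximum.

4. If $\beta\le1$ and the two quantile functions are Lipschitz in $\tau$ and $\beta$-Hölder in $x_1$, the same exponent holds at a single quantile level.

The lower bound for $\nu_2$ uses a covariate law with gaps in its support. For $\beta\le1$ the gaps can be exchanged for jumps of the baseline under a uniform design (Corollary 2.3).

The closest minimax results concern CATE: Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026). For CQTE, Kallus and Oprescu (2023) gave an orthogonal learner and upper bounds. They require positive, differentiable conditional densities, and their remainder involves the errors in estimating these densities and the two quantile functions. Sun and Xia (2025) treated high-dimensional quantile regression models. We know of no earlier minimax rate for a quantile sheet that is smoother than its baseline.

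Several of our tools have precedents.

- Unbiased estimation of a smooth surrogate, paired with a moment-matching lower bound, goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011).
- Averaging quantile functions over many small samples is the sparse Wasserstein barycenter problem (Peng et al., 2026). The preprint arXiv:2612.35086 treats it with the unbiased L-moments of Hosking (1990), and our cell statistic is a localized relative of these. Vinayak et al. (2019) found a similar resolution limit for binomial mixtures.
- Our nonparametric weights follow the higher-order bias corrections of Robins et al. (2008).
- Designs with gaps appear in the lower bounds of Audibert and Tsybakov (2007) and Kennedy et al. (2024).
- The entry $d/\alpha$ is a rough-design effect that is not specific to quantiles. Aronow and Lopatto (2026) and Hou and Li (2026) obtained lower bounds of this type for other targets. Hou and Li also cancel polynomials with small groups of neighbours, as we do.

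The main new points are the entry $\nu_2$, its lower bound, and an estimator that attains it without conditions on outcome densities.

Section 2 gives the estimator and the results, and Section 3 lists what remains open. The proofs are in the supplementary material.

## 2 Estimation procedure and minimax properties

### 2.1 Definition and preparation

We observe $n$ independent copies of $(X,D,Y)$. Here $X\in[0,1]^k$, $D\in\{0,1\}$ and $Y=Y(D)$, with potential outcomes $Y(0),Y(1)\in[0,1]$. Let $p(X)=P(D=1\mid X)$, and let $X_1$ be a subvector of $X$ of dimension $l$, where $1\le l\le k$.

Let $F_j(\cdot\mid x)$ be a version of the distribution function of $Y(j)$ given $X_1=x$, defined for all $x\in[0,1]^l$. For $0<\tau<1$ put
$$q_{j,\tau}(x)=\inf\{y:F_j(y\mid x)\ge\tau\},\qquad \Delta_\tau(x)=q_{1,\tau}(x)-q_{0,\tau}(x).$$
The point of interest $x_{10}$ is placed at the centre of $[0,1]^l$. Distances between covariates are in the maximum norm.

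Fix $L\ge2$, $0<c_0\le1/4$ and $C_0\ge4^k$. For $s>0$ let $\underline s=\lceil s\rceil-1$. The class $\mathcal H(s)$ consists of functions whose derivatives up to order $\underline s$ are bounded by $L$, and whose derivatives of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$.

A law on $[0,1]^{k'}$ is called *regular* if it has a density at most $C_0$ and gives mass at least $r^{k'}/C_0$ to every ball of radius $r\le1$ centred in its support.

Throughout, $0<\beta\le\gamma$ and $t\ge1$.

- **Assumption 1 (strong ignorability).** $(Y(0),Y(1))\perp D\mid X$ and $c_0\le p(X)\le1-c_0$.
- **Assumption 2 (design).** The law of $X_1$ is regular, with density $f$, and its support contains $x_{10}$.
- **Assumption 3 (baseline).** For $j=0,1$ and every 1-Lipschitz $g:[0,1]\to[-1,1]$, the function $x\mapsto\int g\,dF_j(\cdot\mid x)$ belongs to $\mathcal H(\beta)$.
- **Assumption 4 (sheet).** The function $x\mapsto\Delta_\tau(x)$ belongs to $\mathcal H(\gamma)$ for every $\tau$. The function $\tau\mapsto\Delta_\tau(x)$ belongs to $\mathcal H(t)$ for every $x$.

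Assumption 2 is a form of the strong density condition of Audibert and Tsybakov (2007). Assumption 3 with $g(y)=y$ is the usual condition for CATE. For $\beta\le1$ it says that $F_j(\cdot\mid x)$ is $\beta$-Hölder in the 1-Wasserstein distance. Only the *difference* of the quantile functions must be smooth in $\tau$, so the outcomes may have atoms, gaps and singular parts.

The minimax risk is
$$\mathcal R_n=\inf_{\hat\Delta}\ \sup\ E\int_0^1|\hat\Delta_\tau-\Delta_\tau(x_{10})|\,d\tau .$$
The supremum is over all laws that satisfy Assumptions 1–4 and a specified structure of $p$. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the model, and $n$ is sufficiently large.

### 2.2 Four structures of $p(X)$ and their weights

- **(O)** The score $p$ is revealed to the statistician.
- **(P)** The law of $X$ is regular, and $p$ lies in a parametric family containing the constant $1/2$. Some estimator satisfies $E\sup|\hat p-p|\le Cn^{-1/2}$ uniformly over these laws.
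- **(M)** The score is an arbitrary unknown function of the effect modifiers $X_1$.
- **(N)** $p(X)=p(\tilde X)$ with unknown $p\in\mathcal H(\alpha)$. Here $\tilde X$ is a known $d$-dimensional subvector with a regular law, and at least one of its coordinates is not in $X_1$.

Put $r_n=(\log n/n)^{\alpha/d}$ under (N), and $r_n=0$ otherwise.

We use the following device twice. Given a cube and a smoothness $s$, an *$s$-batch* is a group of points $z_i$ in the cube, one for each monomial of degree at most $\underline s$. It is *good* if its Vandermonde determinant, after rescaling the cube to unit side, has modulus at least $c_*$. A good batch has Lagrange weights $\ell_i(z)$, bounded for $z$ in the cube, such that
$$\Big|\sum_i\ell_i(z)g(z_i)-g(z)\Big|\le C\,(\text{side})^s\qquad\text{for }g\in\mathcal H(s).\tag{1}$$
The determinant vanishes only on a null set. Hence, for small $c_*$, a batch of independent points with rescaled density at most $C$ is good with probability at least $1/2$. For $s\le1$, a batch is a single point with weight one.

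Split the data into five equal parts: a pilot part, and a main and an auxiliary part for each arm. Write $p_1=p$ and $p_0=1-p$. For arm $j$, we form $n_1=\lfloor c_1n\rfloor$ triples $(V,Y,W)$ from its main part, where $V=X_1$ and $W$ is a weight. Pilot estimates $\hat p$ are clipped to $[c_0,1-c_0]$.

Under (O) and (P), take $W=\mathbb I(D=j)/\hat p_j(X)$, with $\hat p=p$ under (O). Under (M), use only units with $D=j$ and take $W=1$.

Under (N), let $B^+$ denote the cube concentric with a grid cube $B$ and three times as wide. On the grid of side $n^{-1/(2d)}$, define $\hat p$ on $B$ as the pilot average of $D$ over $\{\tilde X\in B^+\}$.

Next take the grid of side $b=(C_1\log n/n)^{1/d}$. Send each auxiliary unit at random to one of the $3^d$ cubes $B$ with $\tilde X\in B^+$. Group the units sent to $B$ into consecutive $\alpha$-batches in $B^+$. A main unit with $\tilde X=z\in B$ takes $R$ unused good batches from $B$, where $R$ is a large constant. From the $a$th batch it computes $\pi_a=\sum_i\ell_i(z)\mathbb I(D_i=j)$, and its weight is
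$$W=\frac{\mathbb I(D=j)}{\hat p_j(z)}\sum_{r=0}^R\prod_{a=1}^r\Big(1-\frac{\pi_a}{\hat p_j(z)}\Big).\tag{2}$$

If the supply of units or batches runs out, here or later, the estimator returns zero. Distributional statements refer to the ideal procedure in which each supply is extended by further independent draws. The two procedures agree unless a supply runs out.

**Lemma 2.1.** *Suppose Assumptions 1 and 2 and one of the four structures hold. For suitable $R,c_1,C_1$, a supply runs out with probability at most $C/n$. Given the pilot part, the two samples of triples are independent, and each is i.i.d. The density of $V$ lies between $cf$ and $Cf$, $|W|\le C$, and in arm $j$, almost surely,*
$$\sup_y\big|E\{W\,\mathbb I(Y\le y)\mid V\}-F_j(y\mid V)\big|\le\eta .$$
*Here $\eta$ depends on the data only through the pilot part, and $E\eta\le C(n^{-1/2}+r_n)$.*

### 2.3 Estimation of $\Delta_\tau(x_{10})$

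With $C_2$ large and $c_2$ small, put
$$\varepsilon=n^{-1/\max(\nu_1,\nu_2)},\quad h=\varepsilon^{1/\gamma},\quad \delta=\frac h{\lceil C_2h\varepsilon^{-1/\beta}\rceil},\quad m=\lfloor c_2n\delta^l\rfloor,\quad J=\sqrt m .$$

Let $K$ be the square of the Fourier transform of a nonzero, smooth, even, real function supported in $[-1/2,1/2]$. Define
$$\kappa_\tau(u)=J\,(P_\tau K)\big(J(u-\tau)\big),\qquad \Phi_\tau(v)=\int_v^1\kappa_\tau(u)\,du,\qquad w(v)=(1+J|v|)^{-2}.$$
Here $P_\tau$ is the polynomial of degree at most $\underline t$ for which $\int_0^1\kappa_\tau(u)(u-\tau)^idu=\mathbb I(i=0)$ for $0\le i\le\underline t$. Since $q_{j,u}(x)=\int_0^1\mathbb I\{F_j(y\mid x)<u\}\,dy$, we have
$$\int_0^1\kappa_\tau(u)\,q_{j,u}(x)\,du=\int_0^1\Phi_\tau\big(F_j(y\mid x)\big)\,dy.\tag{3}$$
The left side is linear in the quantile function, so smoothing each arm amounts to smoothing the effect. The right side involves an entire function of $F_j$, which can be estimated without bias.

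- **Step 1 (cells).** Divide the cube of side $h$ centred at $x_{10}$ into $T=(h/\delta)^l$ cells $A$ of side $\delta$, with centres $z_A$. In each cell and arm, group the triples into consecutive $\beta$-batches according to $V$. Each good batch gives the function
$$\xi(y)=\sum_i\ell_i(z_A)W_i\,\mathbb I(Y_i\le y).$$
Let $\mathcal U$ be the set of cells with at least $3m$ good batches in both arms. Return zero if $|\mathcal U|<\rho T$, where $\rho=2^{-l-1}C_0^{-2}$.

- **Step 2 (smoothed quantiles).** For $A\in\mathcal U$ and arm $j$, let $\hat F_{j,A}$ be the average of the first $m$ functions $\xi$. Independently draw $N\sim\mathrm{Poisson}(m)$, and let $\xi_1,\dots,\xi_N$ be the next $N$ functions. With $e_r$ the $r$th elementary symmetric polynomial, put
$$\hat q_{j,A}(\tau)=\int_0^1\sum_{r=0}^N\frac{\Phi_\tau^{(r)}(0)}{m^r}\,e_r\big(\xi_1(y),\dots,\xi_N(y)\big)\,dy .$$

- **Step 3 (selection).** Let $\hat s_A(\tau)=\sum_j\int_0^1w(\hat F_{j,A}(y)-\tau)\,dy$. Let $\mathcal S_\tau$ consist of the $\lceil|\mathcal U|/2\rceil$ cells with the smallest values, with ties broken in a fixed order.

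- **Step 4 (local polynomial fit).** Let $(\lambda_A)_{A\in\mathcal S_\tau}$ be the vector of least Euclidean norm such that $\sum_A\lambda_AP(z_A)=P(x_{10})$ for all polynomials $P$ of degree at most $\underline\gamma$. The estimator is
$$\hat\Delta_\tau=\sum_{A\in\mathcal S_\tau}\lambda_A\{\hat q_{1,A}(\tau)-\hat q_{0,A}(\tau)\},$$
clipped to $[-1,1]$.

Step 3 discards the cells in which a quantile function is steep near $\tau$. It takes the place of the usual lower bound on the outcome densities.

### 2.4 The minimax rate

**Theorem 2.1.** *Under Assumptions 1–4 and any of the four structures, uniformly over the model,*
$$E\int_0^1|\hat\Delta_\tau-\Delta_\tau(x_{10})|\,d\tau\le C\big(n^{-1/\nu_1}+n^{-1/\nu_2}+r_n\big).$$

**Theorem 2.2.** *In the same models the following bounds hold.*

1. *$\mathcal R_n\ge cn^{-1/\nu_1}$.*
2. *$\mathcal R_n\ge cn^{-1/\nu_2}(\log n)^{-C}$. This remains true if $p\equiv1/2$, the law of $X$ is revealed, and $\Delta_\tau(x)$ is known not to depend on $x$.*
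3. *Under (N), $\mathcal R_n\ge c_\omega n^{-\alpha/d-\omega}$ for every $\omega>0$.*

The two theorems give the following at once.

**Corollary 2.1.** *Under Assumptions 1–4, $\mathcal R_n=n^{-1/\nu+o(1)}$, where*
$$\nu=\max(\nu_1,\nu_2)\ \text{ under (O), (P), (M)},\qquad \nu=\max(\nu_1,\nu_2,d/\alpha)\ \text{ under (N)}.$$
*Under (O), (P) or (M), $\mathcal R_n\asymp n^{-\gamma/(2\gamma+l)}$ if and only if $2/t+l/\beta\le2+l/\gamma$.*

**Remark 2.1.** The entry $\nu_2$ has a simple reading. A cell with $m$ observations locates ranks to within $m^{-1/2}$, and smoothing the effect at that resolution costs $m^{-t/2}$. The cell has side $(m/n)^{1/l}$, so approximating the baseline on it costs $(m/n)^{\beta/l}$. The two costs balance at $n^{-1/\nu_2}$. If no smoothness in $\tau$ is assumed, both theorems hold with $t=1$.

**Remark 2.2.** In Zhou, Guo and Zhu (2020), the variance gain from estimating the score depends on whether $X_1$ is contained in $\tilde X$. That inclusion has no effect on the minimax exponent, whereas the reverse inclusion removes the entry $d/\alpha$. Reducing the number of arguments of the score helps until $d/\alpha\le\max(\nu_1,\nu_2)$. From then on, all four structures share one exponent.

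### 2.5 Further studies

#### 2.5.1 A single quantile level

**Corollary 2.2.** *Fix $\tau_0\in(0,1)$ and use the loss $|\hat\Delta_{\tau_0}-\Delta_{\tau_0}(x_{10})|$. Add to the model that $\tau\mapsto q_{j,\tau}(x)$ is $L$-Lipschitz for all $j$ and $x$.*

1. *Let $\beta\le1$, and add that $q_{j,\tau}(\cdot)\in\mathcal H(\beta)$ for all $j$ and $\tau$. Then Theorems 2.1 and 2.2 both hold for this loss.*
2. *For any $\beta$, add instead that $F_j(y\mid\cdot)\in\mathcal H(\beta)$ for all $j$ and $y$. Then Theorem 2.1 holds for this loss.*

#### 2.5.2 Uniform designs and bounded outcome densities

The laws behind part 2 of Theorem 2.2 have gaps in the covariate support. For $t>1$ they also have highly concentrated outcomes. The next result examines these two features.

- **Assumption 3′.** Divide any cube in $[0,1]^l$ centred at $x_{10}$ into equal cells of any side $\delta'$. For $j=0,1$, the 1-Wasserstein diameter of $\{F_j(\cdot\mid x):x\in A\}$, averaged over the cells $A$, is at most $L\delta'^\beta$.

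This averaged form of Assumption 3 allows the baseline to jump.

**Corollary 2.3.** *Consider (O), (P) or (M).*

1. *Let $\beta\le1$, let $X$ be uniform, and replace Assumption 3 by Assumption 3′. Then Theorem 2.1 and parts 1 and 2 of Theorem 2.2 remain true.*
2. *Keep Assumptions 1–4, and require each $F_j(\cdot\mid x)$ to have a density between $1/2$ and $2$ on $[0,1]$. Then $\mathcal R_n\ge cn^{-t\beta/(2\beta+l)}(\log n)^{-C}$.*

By part 2, even with bounded densities the oracle rate fails in a randomized trial whenever $t\beta/(2\beta+l)<\gamma/(2\gamma+l)$.

## 3 Conclusion

Under Assumptions 1–4 we have found the minimax exponent of the quantile sheet for all $\beta\le\gamma$ and $t\ge1$, and for four structures of the propensity score. For CATE, a known score removes the baseline from the rate. For CQTE it does not, and smoothness of the effect across quantile levels determines how much of the baseline's cost can be avoided.

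Several questions remain open. Outside the oracle regime, our bounds differ by logarithmic factors, or by $n^{o(1)}$ when $d/\alpha$ dominates. We have not determined the exponent in general for two smaller models: a Hölder baseline with a design density bounded below on the whole cube, and bounded outcome densities with $t>1$. Either may allow faster rates. Finally, the estimator uses the smoothness indices and is built to attain a rate. Adaptation, efficient constants and finite-sample performance are not studied here.

## Supplementary Material

### S.1 Notation

We write $\|\cdot\|_1$ for the $L^1$ norm and $\mathrm{Leb}$ for Lebesgue measure. Two standard facts are used repeatedly.

**(F1)** Suppose the derivatives of a function of each order $0\le r\le\lceil s\rceil$ are bounded by $c\delta^{s-r}$, with $\delta\le1$ and $c$ small. Then the function lies in $\mathcal H(s)$, also after adding a constant of modulus at most one.

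**(F2)** Suppose the target is constant under each of two priors, and its two values are a distance $\epsilon$ apart. If the two mixture laws of the data are within total variation $1/2$, then the minimax risk is at least $\epsilon/4$.

### S.2 Proofs

#### S.2.1 Proof of Lemma 2.1

Under (O) and (P), the claims follow from Assumption 1 with $\eta=C\sup|\hat p-p|$.

Under (M) we have $D\perp Y(j)\mid X_1$, so $\eta=0$. Overlap gives the bounds on the density of $V$. Chernoff's inequality gives enough units in each arm when $c_1$ is small.

Consider (N). If a grid cube $B$ meets the support, regularity gives $P(\tilde X\in B^+)\ge(\text{side of }B)^d/C_0$. On the coarse grid, each such $B^+$ therefore contains at least $c\sqrt n$ pilot units, except with exponentially small probability. By Hoeffding's inequality and a union bound, $|\hat p-p|\le n^{-c}$ on the support with probability at least $1-C/n$. Outside this event take $\eta=C$.

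On the fine grid, the units sent to $B$ are i.i.d. from the law conditional on $\tilde X\in B^+$, and their rescaled density is bounded. Different main units use disjoint batches, so the triples are i.i.d. The weights are bounded because $R$ is fixed.

Given a main unit, the $\pi_a$ are independent. By (1), their common mean is $\bar p=p_j(z)+O(b^\alpha)$. The factor multiplying $\mathbb I(D=j)$ in (2) thus has conditional mean
$$\frac{1-(1-\bar p/\hat p_j(z))^{R+1}}{\bar p}=\frac1{p_j(z)}+O(b^\alpha+n^{-1})$$
for large $R$. Assumption 1 now gives the required bound with $\eta=C(b^\alpha+n^{-1})$.

By Chernoff's inequality, each cube meeting the support has at least $cnb^d$ good batches and at most $2C_0n_1b^d$ main units, except with probability $Ce^{-cn_1b^d}$. Choose $c_1$ so that the supply is at least $R$ times the number of main units. Then choose $C_1$ so that the union bound over the cubes is at most $C/n$. ∎

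#### S.2.2 Proof of Theorem 2.1

We begin with the kernel. The coefficients of $P_\tau$ solve a linear system with matrix
$$\Big(\int_{-J\tau}^{J(1-\tau)}v^{i+i'}K(v)\,dv\Big)_{i,i'\le\underline t}.$$
The range of integration contains $[0,1/2]$ or $[-1/2,0]$, and $K>0$ almost everywhere. So the matrix is uniformly positive definite, and the coefficients are bounded.

Since $K$ is a Schwartz function, for every fixed $a$,
$$|\kappa_\tau(u)|\le C_aJ(1+J|u-\tau|)^{-a}.\tag{S.1}$$
The Fourier transform of $P_\tau K$ is supported in $[-1,1]$ and has bounded $C^2$ norm. Two integrations by parts in the inversion formula give
$$|(P_\tau K)^{(r)}(v)|\le C(r+1)^2(1+|v|)^{-2}.$$
Hence $\Phi_\tau$ is entire and bounded on the real line, and
$$|\Phi_\tau^{(r)}(v)|\le Cr^2J^rw(v-\tau),\qquad r\ge1,\ v\in\mathbb R.\tag{S.2}$$

**Lemma S.1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $\mu$ and $|\xi_i|\le C$, and let $N\sim\mathrm{Poisson}(m)$ be independent of them. Then*
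$$U=\sum_r\Phi_\tau^{(r)}(0)\,m^{-r}e_r(\xi_1,\dots,\xi_N)$$
*satisfies $EU=\Phi_\tau(\mu)$ and $\mathrm{Var}\,U\le Cw(\mu-\tau)^2$.*

*Proof.* Put $\mu_2=E\xi_1^2$. The Poisson generating function gives
$$E\prod_{i\le N}(1+a\xi_i/m)(1+a'\xi_i/m)=\exp\{(a+a')\mu+aa'\mu_2/m\}.$$
Comparing coefficients, we obtain $Ee_r=(m\mu)^r/r!$ and
$$\frac{E\,e_re_{r'}}{m^{r+r'}}=\sum_{i\le\min(r,r')}\frac{(\mu_2/m)^i}{i!}\,\frac{\mu^{r-i}}{(r-i)!}\,\frac{\mu^{r'-i}}{(r'-i)!}.$$
By (S.2), the sum of the absolute terms of $U$ is at most $C\prod_{i\le N}(1+2J|\xi_i|/m)$, which is square integrable. We may therefore sum the Taylor series:
$$EU=\Phi_\tau(\mu),\qquad EU^2=\sum_{i\ge0}\frac{(\mu_2/m)^i}{i!}\,\Phi_\tau^{(i)}(\mu)^2 .$$
The variance is the sum over $i\ge1$. Apply (S.2) with $J^2=m$. ∎

*The cells.* Since $\gamma\ge\beta$, we have $\delta\asymp\varepsilon^{1/\beta}$. The definition of $\varepsilon$ then gives
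$$J^2\asymp n\delta^l\ge c\,\varepsilon^{-2/t},\qquad TJ^2\asymp nh^l\ge\varepsilon^{-2}.\tag{S.3}$$
In particular, $m\ge n^c$.

The cube of side $h$ has $X_1$-probability at least $(h/2)^l/C_0$, and each cell has probability at most $C_0\delta^l$. So at least $\rho T$ cells have probability at least $2^{-l-1}\delta^l/C_0$. In these cells the rescaled density of $V$ is bounded.

For small $c_2$, Chernoff's inequality shows that all these cells belong to $\mathcal U$, except with probability $CTe^{-cm}$. The same bound applies to the event that some Poisson draw exceeds $2m$. All failures together therefore add at most $C/n$ to the risk.

*The local polynomial weights.* Rescale the cube of side $h$ to unit side. By compactness, there is $c'>0$ such that $\mathrm{Leb}\{|P|\le2c'\}\le\rho/4$ for every polynomial $P$ of degree at most $\underline\gamma$ with unit coefficient norm.

If $C_2$ is large, a cell with $|P(z_A)|\le c'$ lies inside that set. Since $|\mathcal S_\tau|\ge\rho T/2$, it follows that
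$$T^{-1}\sum_{A\in\mathcal S_\tau}P(z_A)^2\ge\rho c'^2/4.$$
The Gram matrix is thus uniformly invertible, and $|\lambda_A|\le C/T$ whichever cells are selected.

*The cell means.* Condition on the pilot part, on the cell of every triple, and on which $\beta$-batches are good. The functions $\xi$ are then bounded and independent, and they are i.i.d. within each cell and arm. Denote their mean by $\mu_{j,A}(y)$.

For a good batch put $\Gamma(y)=\sum_i\ell_i(z_A)F_j(y\mid V_i)-F_j(y\mid z_A)$ and $g(y)=\int_y^1\operatorname{sign}\Gamma$. Then
$$\|\Gamma\|_1=\sum_i\ell_i(z_A)\int g\,dF_j(\cdot\mid V_i)-\int g\,dF_j(\cdot\mid z_A).$$
Assumption 3 and (1) bound this by $C\delta^\beta$. With Lemma 2.1 we obtain
$$\|\mu_{j,A}-F_j(\cdot\mid z_A)\|_1\le C(\delta^\beta+\eta).\tag{S.4}$$

*The decomposition.* Clipping cannot increase the error. By (3), the error before clipping is $E_1+E_2+E_3+E_4$, where the sums run over $A\in\mathcal S_\tau$ and $j=0,1$:
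$$\begin{aligned}
E_1&=\sum_{A,j}(2j-1)\lambda_A\Big\{\hat q_{j,A}(\tau)-\int_0^1\Phi_\tau(\mu_{j,A}(y))\,dy\Big\},\\
E_2&=\sum_{A,j}(2j-1)\lambda_A\int_0^1\big\{\Phi_\tau(\mu_{j,A}(y))-\Phi_\tau(F_j(y\mid z_A))\big\}\,dy,\\
E_3&=\int_0^1\kappa_\tau(u)\Big\{\sum_A\lambda_A\Delta_u(z_A)-\Delta_u(x_{10})\Big\}\,du,\\
E_4&=\int_0^1\kappa_\tau(u)\Delta_u(x_{10})\,du-\Delta_\tau(x_{10}).
\end{aligned}$$

Assumption 4, polynomial reproduction and (S.1) give $|E_3|\le Ch^\gamma$ and $|E_4|\le CJ^{-t}$.

By (S.1), $\int_0^1|\kappa_\tau(v)|\,d\tau\le C$ for every real $v$. Hence $\int_0^1|\Phi_\tau(v)-\Phi_\tau(v')|\,d\tau\le C|v-v'|$, and
$$\int_0^1|E_2|\,d\tau\le\frac CT\sum_{A\in\mathcal U}\sum_j\|\mu_{j,A}-F_j(\cdot\mid z_A)\|_1\le C(\delta^\beta+\eta).\tag{S.5}$$

*The stochastic term.* Put $s_A(\tau)=\sum_j\int_0^1w(\mu_{j,A}(y)-\tau)\,dy$, so that $\int_0^1s_A(\tau)\,d\tau\le4/J$. By Lemma S.1 and Minkowski's inequality, each bracket in $E_1$ is centred and has standard deviation at most $Cs_A$. These brackets are independent of one another and of all the $\hat F_{j,A}$.

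Let $\zeta_j(y)=(1+J|\hat F_{j,A}(y)-\mu_{j,A}(y)|)^2$. Then $E\zeta_j(y)^2\le C$, because $\hat F_{j,A}(y)$ averages $J^2$ bounded independent terms. Moreover,
$$\zeta_j(y)^{-1}\le\frac{w(\hat F_{j,A}(y)-\tau)}{w(\mu_{j,A}(y)-\tau)}\le\zeta_j(y).$$
Let $\Lambda$ be the probability measure on pairs $(j,y)$ proportional to $w(\mu_{j,A}(y)-\tau)\,dy$. The upper inequality gives $\hat s_A/s_A\le\int\zeta\,d\Lambda$. The lower one and Jensen's inequality give $s_A/\hat s_A\le\int\zeta\,d\Lambda$. Therefore
$$E\hat s_A^2\le Cs_A^2,\qquad E(s_A/\hat s_A)^2\le C.\tag{S.6}$$

By Step 3, every selected cell satisfies $\hat s_A\le CT^{-1}\sum_{A'\in\mathcal U}\hat s_{A'}$. Given the $\hat F_{j,A}$, the mean of $|E_1|$ is thus at most
$$\frac CT\Big(\sum_{A\in\mathcal S_\tau}s_A^2\Big)^{1/2}\le\frac C{T^2}\Big(\sum_{A\in\mathcal U}\hat s_A\Big)\Big(\sum_{A\in\mathcal U}\frac{s_A^2}{\hat s_A^2}\Big)^{1/2}.$$
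The Cauchy–Schwarz inequality and (S.6) give
$$E|E_1|\le CT^{-3/2}\sum_{A\in\mathcal U}s_A(\tau).\tag{S.7}$$
The integral of this bound over $\tau$ is at most $C(TJ^2)^{-1/2}$.

Altogether, the risk is at most
$$C\{(TJ^2)^{-1/2}+\delta^\beta+h^\gamma+J^{-t}+E\eta+n^{-1}\}\le C(\varepsilon+r_n),$$
by (S.3) and Lemma 2.1. ∎

For the last sentence of Remark 2.1, note that a monotone function $q$ with values in $[0,1]$ satisfies $\int|q(\tau+v)-q(\tau)|\,d\tau\le|v|$ over the common domain. Applying this to each arm and using (S.1) gives $\int_0^1|E_4|\,d\tau\le C/J$ without any smoothness in $\tau$.

#### S.2.3 Proof of Theorem 2.2

**Preliminaries.** Fix $\tau_0\in(0,1)$. Choose $H\in C_c^\infty(0,1)$ equal to one on an open interval containing $\tau_0$. Choose a smooth $\psi$, compactly supported in that interval, with $0\le\psi\le1$ and $\psi(\tau_0)=1$. Put
$$G_\theta(z)=z+\theta H(z),\qquad 0\le z\le1,\quad|\theta|\le\theta_0 .$$
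Take $\theta_0$ so small that $3/4\le G_\theta'\le5/4$, and that $H(u-\theta)=1$ for $u\in\operatorname{supp}\psi$. Then $G_\theta$ is a distribution function, and $G_\theta^{-1}(u)=u-\theta$ on $\operatorname{supp}\psi$.

In any dimension, $\varphi$ denotes a smooth function with values in $[0,1]$, supported in the open unit cube centred at zero, and equal to one on the concentric cube of side $1/2$. The symbols $h,\delta,m,J,b,R$ are defined afresh below.

**Part 1.** Let $X$ and $Y(0)$ be independent and uniform, and let $p\equiv1/2$. Given $X$, let $Y(1)$ have law $G_{\theta(X_1)}$. Compare $\theta\equiv0$ with
$$\theta(x)=ch^\gamma\varphi\{(x-x_{10})/h\},\qquad h=n^{-1/(2\gamma+l)}.$$
The function $G_\theta^{-1}(\tau)-\tau$ is smooth in $(\theta,\tau)$ and vanishes at $\theta=0$. By (F1) and $\beta\le\gamma$, both laws are in the model.

The Kullback–Leibler divergence between the two samples is at most $Cn\int\theta^2\le Cc^2$. The targets differ by a constant multiple of $h^\gamma$. For small $c$, (F2) gives the claim.

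**Part 2.** The idea is to hide the sign of an effect that oscillates in $\tau$. Shifting all ranks by half a period reverses that sign, and the data will not reveal whether the number of half-periods is even or odd.

Let $t'=t$; the choice $t'=1$ is used later. Put $R=\lceil3\log n\rceil$, and choose $\delta$, with $1/\delta$ an odd integer, such that
$$\delta\asymp n^{-t'/(2\beta+lt')}(\log n)^{C_3}.$$
With $C_3$ large and $a_0$ small, set
$$m=2n\delta^l,\qquad J=R\sqrt m,\qquad\sigma=J^{1-t'},\qquad a=a_0J^{t'-t}.$$
Then $J$ is of order $n^{\beta/(2\beta+lt')}$ times a power of $\log n$, and
$$\sigma J^{-1}R^{\lceil\beta\rceil}=o(\delta^\beta).\tag{S.8}$$

Define
$$\begin{aligned}
Q^\pm_\theta(u)&=G_\theta^{-1}(u)\pm\frac aJ\,\psi(u)\cos\{2\pi J(u-\tau_0)\},\\
Q^*_\theta(u)&=G_\theta^{-1}(u)+\frac aJ\,\psi(u)\cos\{2\pi J(u-\theta-\tau_0)\}.
\end{aligned}$$
For small $a_0$, these are increasing bijections of $[0,1]$ with derivatives in $[1/2,2]$. Denote their inverses by $G_\theta^\pm$ and $G_\theta^*$. For $\theta=i/(2J)$ with $i$ an integer,
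$$Q^*_\theta=Q^+_\theta\ \text{ if $i$ is even},\qquad Q^*_\theta=Q^-_\theta\ \text{ if $i$ is odd}.\tag{S.9}$$

**Lemma S.2.** *For every $r\ge1$, uniformly in $z$, $|\theta|\le\theta_0$, $J\ge1$ and $0<a\le a_0$,*
$$|\partial_\theta^r\partial_zG^*_\theta(z)|\le C_r,\qquad|\partial_\theta^rG^\pm_\theta(z)|\le C_rJ^{r-1}.$$

*Proof.* If either $G_\theta(v)$ or $v+\theta$ lies in $\operatorname{supp}\psi$, the two are equal. Therefore
$$Q^*_\theta(G_\theta(v))=S_\theta(v):=v+\frac aJ\,\psi(v+\theta)\cos\{2\pi J(v-\tau_0)\}.$$
It follows that $\partial_zG^*_\theta(z)=G_\theta'(v)/S_\theta'(v)$, where $S_\theta(v)=z$.

Write $v=z+s/J$ and $\vartheta=2\pi J(z-\tau_0)$. The equation for $s$ is
$$s+a\,\psi(z+\theta+s/J)\cos(\vartheta+2\pi s)=0 .$$
The $s$-derivative of the left side is $S_\theta'(v)$, which is at least $1/2$ for small $a_0$. Each partial derivative of the left side in $(s,\theta)$ is uniformly bounded. By implicit differentiation, $s$ has bounded $\theta$-derivatives of every order. The same then holds for $G_\theta'(v)/S_\theta'(v)$, which proves the first bound.

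In the same way, $G^\pm_\theta(z)=v+\theta H(v)$ with $v=z+s/J$, where now
$$s\pm a\,\psi(z+\theta+s/J)\cos(\vartheta+2\pi s+2\pi J\theta)=0 .$$
The preceding argument, in the variables $(s,J\theta)$, gives $\partial_\theta^rs=O(J^r)$. Thus $\partial_\theta^rv=O(J^{r-1})$, and the chain rule gives the second bound. ∎

*The two priors.* Divide $[0,1]^l$ into cells $A$ of side $\delta$ with centres $z_A$. Let $X_1$ be uniform on the union of the concentric cubes of side $\delta/2$. Let the other coordinates of $X$ be independent and uniform, and let $p\equiv1/2$.

The coordinates of $X$ are then independent. Each has density at most $2$ and gives mass at least $r/4$ to any interval of radius $r\le1$ centred in its support. So every subvector of $X$ has a regular law. The point $x_{10}$ is a cell centre.

Under the hypothesis $+$, draw independent $i_A\sim\mathrm{Binomial}(R,1/2)$ conditioned to be even. Under the hypothesis $-$, condition them to be odd. Put $\theta_A=i_A/(2J)$, so that $0\le\theta_A\le1/(2\sqrt m)$. Since $\sum_i(-1)^i\binom Rii^r=0$ for $r<R$, the two laws of $\theta_A$ have the same moments of all orders below $R$.

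Define
$$\theta(x)=\sum_A\theta_A\,\varphi\Big(\frac{x-z_A}\delta\Big),\qquad q_{0,\tau}(x)=\sigma G^{-1}_{\theta(x)}(\tau),\qquad q_{1,\tau}(x)=\sigma Q^\pm_{\theta(x)}(\tau).$$
Let $Y(j)=q_{j,U}(X_1)$, where $U$ is uniform and independent of $(X,D)$.

*Membership in the model.* The effect is
$$\Delta_\tau(x)=\pm a_0J^{-t}\psi(\tau)\cos\{2\pi J(\tau-\tau_0)\}.$$
It does not depend on $x$, and it lies in $\mathcal H(t)$ by (F1). The two effects are at least $cJ^{-t}$ apart, both in $L^1$ and at $\tau_0$.

For $g$ as in Assumption 3,
$$\int g\,dF_1(\cdot\mid x)=g(\sigma)-\sigma\int_0^1g'(\sigma z)\,G^\pm_{\theta(x)}(z)\,dz .$$
Subtract the value at $\theta=0$, which is a constant of modulus at most one. The derivatives of $\theta(x)$ of order $r$ are $O(RJ^{-1}\delta^{-r})$. By Lemma S.2 and the chain rule, the derivatives of the remainder of order $0\le r\le\lceil\beta\rceil$ are $O(\sigma J^{-1}R^{\lceil\beta\rceil}\delta^{-r})$. Assumption 3 follows from (S.8) and (F1). The same argument applies to $F_0$, with $G_\theta$ in place of $G^\pm_\theta$.

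*Distance between the mixtures.* The covariates and treatments have the same law under both hypotheses, so we condition on them. With probability tending to one, each cell contains $n_A\le m$ observations.

Given $\theta_A=\theta$, the variables $Y_i/\sigma$ in cell $A$ are independent. Their densities $g_{i,\theta}$ are $G_\theta'$ for controls and, by (S.9), $\partial_zG^*_\theta$ for treated units. *This parametric family is the same under both hypotheses.* Only the law of $\theta_A$ differs.

Let $\tilde g_{i,\theta}$ be the Taylor polynomial of $g_{i,\theta}$ at $\theta=0$, of a fixed degree $R_0$. Since $m\ge n^c$, Lemma S.2 allows us to choose $R_0$ so that $|\tilde g_{i,\theta}-g_{i,\theta}|\le n^{-2}$ for $0\le\theta\le m^{-1/2}$. Then
$$\Big\|\prod_i\tilde g_{i,\theta}-\prod_ig_{i,\theta}\Big\|_1\le(1+n^{-2})^{n_A}-1\le 2n_A/n^2 .$$

For complex $\theta$ with $|\theta|\le1$, we have $\int\tilde g_{i,\theta}=1$ and $|\tilde g_{i,\theta}-g_{i,0}|\le C|\theta|$. Also $g_{i,0}\ge1/2$. Hence
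$$\int|\tilde g_{i,\theta}|^2/g_{i,0}\le1+C|\theta|^2.$$
By the Cauchy–Schwarz inequality, $\|\prod_i\tilde g_{i,\theta}\|_1\le C$ on the circle $|\theta|=m^{-1/2}$. By Cauchy's formula, the coefficient of $\theta^r$ in this product has $L^1$ norm at most $Cm^{r/2}$.

The terms with $r<R$ cancel between the two priors, and $\theta_A\le1/(2\sqrt m)$. So the two mixtures in cell $A$ are within $L^1$ distance
$$C\sum_{r\ge R}2^{-r}+4n_A/n^2 .$$
The cells are independent, there are at most $n$ of them, and $2^{-R}\le n^{-2}$. The total variation distance therefore tends to zero. By (F2),
$$\mathcal R_n\ge cJ^{-t}\ge c\,n^{-t\beta/(2\beta+lt')}(\log n)^{-C}.\tag{S.10}$$
For $t'=t$, the exponent is $1/\nu_2$.

**Part 3.** Fix an integer $R\ge1$; constants may now depend on $R$. Order $\tilde X$ so that its last coordinate is not in $X_1$. Divide $[0,1]^d$ into cells of side $b$, where $1/b$ is odd,
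$$b\asymp n^{-(1+1/R)/d},\qquad n^{R+1}b^{dR}\le1/2 .$$
Use local coordinates $(z',z)\in[-1/2,1/2]^{d-1}\times[0,1]$ in each cell.

Divide $[0,1]$ into $R+1$ equal intervals. Let $\zeta$ be a step function that takes distinct nonzero values $\zeta_i\in[-1,1]$ on them, with $\sum_i\zeta_i=0$. Let $\chi$ consist of one translate, inside each interval, of a fixed nonzero smooth bump with integral zero.

Put $\epsilon=cb^\alpha$. For $u\in[-1/2,1/2]$ and small $\lambda>0$, define
$$f_u(z)=1+u\zeta(z),\qquad I_\epsilon(u)=\int_0^1\frac{\chi^2}{f_u+2\epsilon\chi}\,dz,\qquad v=\frac\lambda{I_\epsilon(u)} .$$

*The laws.* Every cell has probability $b^d$ and its own parameter $u$, while $\lambda$ is common to all cells. Within a cell, $z'$ is uniform on $[-1/4,1/4]^{d-1}$, and $z$ is independent of $z'$ with density $f_u$. The remaining coordinates of $X$ are independent and uniform. The laws of $X_1$ and $\tilde X$ are regular as in Part 2, and $x_{10}$ is in the support. Put
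$$p=\frac12+\epsilon\,\varphi(z')\frac{\chi(z)}{f_u(z)} .$$
Since $f_u$ is constant on each bump, $p\in\mathcal H(\alpha)$ by (F1). On the support, $\varphi(z')=1$.

Given $X$, let $Y(0)$ be uniform, and let $Y(1)$ have law $G_\theta$ with $\theta=v\chi/(f_up)$. For small $\lambda$ we have $|\theta|\le\theta_0$. Since $1/p=2-4\epsilon\chi/(f_u+2\epsilon\chi)$ and $\int\chi=0$,
$$\int_0^1\theta f_u\,dz=-4\epsilon vI_\epsilon(u)=-4\epsilon\lambda$$
in every cell. As $G_\theta$ is affine in $\theta$, we may take $F_1(\cdot\mid x)=G_{-4\epsilon\lambda}$ for all $x$. Assumptions 3 and 4 hold, and the target depends on $\lambda$ but not on the parameters $u$.

Within a cell, the density of $(z,D,Y)$ is
$$f_u/2-\epsilon\chi\quad(D=0),\qquad f_u/2+\epsilon\chi+v\chi H'(y)\quad(D=1).$$
It is affine in $(u,v)$. The joint density of at most $R$ observations from one cell is therefore a polynomial of degree at most $R$ in $(u,v)$.

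*Matching moments.* Fix a small $\lambda_0>0$. We have
$$I_0(u)=c\sum_i(1+u\zeta_i)^{-1}=P_1(u)/P_2(u),$$
with coprime polynomials $P_1,P_2$ and $\deg P_2=R+1$. By Gauss's lemma, any polynomial vanishing on the curve $v=\lambda_0/I_0(u)$ is divisible by $P_1(u)v-\lambda_0P_2(u)$. So no nonzero polynomial of degree at most $R$ vanishes on that curve.

It follows that the vectors $(u^iv^{i'})_{1\le i+i'\le R}$ along the curve lie in no affine hyperplane. Choose finitely many values of $u$ whose vectors are the vertices of a full-dimensional simplex. The vertices depend continuously on $(\lambda,\epsilon)$. The centroid of the original simplex thus stays inside the simplex for $(\lambda,\epsilon)$ near $(\lambda_0,0)$.

Hence there is a fixed $\lambda_1\ne\lambda_0$ with the following property. For every small $\epsilon$ there are priors on $u$, one for $\lambda_0$ and one for $\lambda_1$, under which $(u,v)$ has the same moments up to degree $R$.

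Draw the parameters of the cells independently from these priors. The cell labels of the observations have the same law under both hypotheses. Given the labels, the mixtures coincide unless some cell holds more than $R$ observations. That event has probability at most $n^{R+1}b^{dR}\le1/2$.

The targets differ by at least $c\epsilon$, both in $L^1$ and at $\tau_0$. By (F2), $\mathcal R_n\ge cn^{-(1+1/R)\alpha/d}$. Since $R$ is arbitrary, the claim follows. ∎

#### S.2.4 Proof of Corollary 2.2

Write $F=F_j(\cdot\mid z_A)$, $\mu=\mu_{j,A}$, $q(v)=q_{j,v}(z_A)$ and $\bar\eta=C(\delta^\beta+\eta)$. In both cases of the corollary,
$$F(y-\bar\eta)-\bar\eta\le\mu(y)\le F(y+\bar\eta)+\bar\eta .$$
In case 1 this holds because batches are single points, and the quantile functions within a cell differ by at most $L\delta^\beta$. In case 2 it follows from (1) applied to $F_j(y\mid\cdot)$.

Let $r_0=\min(\tau_0,1-\tau_0)/2$. We may assume $\bar\eta<r_0/2$, since otherwise the bounded loss is already at most $C\bar\eta$. Take $|v-\tau_0|\le r_0$. Because $q$ is $L$-Lipschitz, both $\mu(y)$ and $F(y)$ exceed $v$ when $y>q(v)+(2L+1)\bar\eta$. Both are below $v$ when $y<q(v)-(2L+1)\bar\eta$. This has two consequences.

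First, $\mathrm{Leb}\{y\in[0,1]:|\mu(y)-\tau_0|\le r\}\le C(r+\bar\eta)$ for all $r>0$. Integrating against $-w'(r)$ gives $s_A(\tau_0)\le C(J^{-1}+\bar\eta)$. By (S.7) and (S.3), $E|E_1|\le C(\varepsilon+\eta)$.

Second, the set of $y$ for which $v$ lies between $\mu(y)$ and $F(y)$ has measure at most $C\bar\eta$. By Fubini's theorem and (S.1),
$$\int_0^1|\Phi_{\tau_0}(\mu)-\Phi_{\tau_0}(F)|\,dy\le C\bar\eta+\int_{|v-\tau_0|>r_0}|\kappa_{\tau_0}(v)|\,dv\le C(\bar\eta+J^{-t}).$$
This bounds $E_2$. The bounds on $E_3$ and $E_4$ were already pointwise, so the upper bound follows.

All three constructions in Section S.2.3 separate the targets at $\tau_0$, and their quantile functions are 2-Lipschitz. In Parts 1 and 2, the functions $G_\theta^{-1}$ and $Q_\theta^\pm$ have bounded $\theta$-derivatives. For $\beta\le1$, (F1) and (S.8) therefore give $q_{j,\tau}(\cdot)\in\mathcal H(\beta)$. In Part 3, the quantile functions do not depend on $x$. The lower bounds thus hold in case 1. ∎

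#### S.2.5 Proof of Corollary 2.3

*Part 1.* The proof of Theorem 2.1 uses Assumption 3 only through the average over cells in (S.5). For $\beta\le1$, Assumption 3′ bounds that average. The first lower-bound construction already has a uniform design and satisfies Assumption 3′.

In the second construction, let $X$ be uniform and let $\theta(x)=\theta_A$ on the whole of $A$. The effects and the bound on total variation are unchanged.

It remains to check Assumption 3′. By (S.8), every Wasserstein diameter is at most $C\sigma R/J=o(\delta^\beta)$. The diameter is zero on any cube that meets no boundary of the $\delta$-grid. A cube centred at $x_{10}$ with side less than $\delta$ meets no such boundary. In a larger cube, the fraction of cells of side $\delta'$ that meet one is at most $4l\delta'/\delta$. Since $\beta\le1$, the average diameter is at most
$$o(\delta^\beta)\min(1,4l\delta'/\delta)\le L\delta'^\beta .$$

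*Part 2.* Take $t'=1$ in the second construction. Then $\sigma=1$, all outcome densities lie in $[1/2,2]$, and (S.10) gives the claim. ∎
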